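# Wrong by the Right Amount: Which Process Reward Model Is Best for Sequential Monte Carlo?

Claude

*Autonomous unpublished manuscript*

## Abstract

A process reward model (PRM) is meant to approximate the true value function, and guarantees for Sequential Monte Carlo (SMC) improve as the approximation does. We ask whether the value function is the right target, and show that it is not. Consider standard SMC on problems with horizon $H$ and action-level coverage $C$, and allow it the best PRM within a factor $\kappa$ of the true value. The number of particles needed for constant sampling error has a sharp threshold at $\kappa=\sqrt C$. It is $\Theta(H)$ below the threshold, which includes the perfect PRM, and $\Theta(\log H)$ above it. At the threshold, an explicit PRM needs only $O(\sqrt H)$ particles. The sampler, the proposal and the terminal reward are the same throughout; only the intermediate scores change.

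## 1 Introduction

SMC steers a language model by growing many partial generations in parallel and resampling them according to the scores of a PRM. Golowich et al. (2026) bound its sampling error by two quantities: the action-level coverage of the base model, and the distance from the PRM to the true value function $V^\star$. Their bounds support the usual practice of training the PRM to approximate $V^\star$.

Two of their observations sit uneasily with that practice. SMC can need $\Omega(\sqrt H)$ particles even when the PRM equals $V^\star$. In their mathematics experiments, PRMs farther from $V^\star$ also often did better. This suggests the following question.

> *Which PRM is best for SMC, and how close to the true value function can it be?*

### 1.1 Setting: Choosing the PRM for a Fixed Sampler

An instance consists of a base model $\pi_{\rm ref}$ on sequences of $H$ actions and a terminal reward $r^\star\ge0$. The target is $\pi^\star\propto\pi_{\rm ref}\,r^\star$. The value $V^\star(x)$ of a prefix $x$ is its expected terminal reward under $\pi_{\rm ref}$.

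The instance has *action-level coverage* $C$ if no action multiplies $V^\star$ by more than $C$. A PRM $\widehat V$ scores prefixes and equals $r^\star$ on complete sequences. It is *$\kappa$-accurate* if $V^\star/\kappa\le\widehat V\le\kappa V^\star$. These are Assumptions 3.1 and 3.3 of Golowich et al., with $C=C_{\sf act}$ and $\kappa=\mathsf C_\infty$. The sampler is their Algorithm 1 with Output Option 1.

### 1.2 Theoretical Contributions: A Threshold for Useful Inaccuracy

**Theorem 1.1** (Corollary of Section 3). *Fix $C>1$, $\kappa\ge1$ and $\delta\in(0,1)$. Let $N^\star(H)$ be the least $N$ such that every instance with horizon $H$ and coverage $C$ has a $\kappa$-accurate PRM under which SMC with $N$ particles has total variation error at most $\delta$. As $H\to\infty$,*

$$
N^\star(H)=\begin{cases}\Theta(H)&\text{if }\kappa<\sqrt C,\\ O(\sqrt H)&\text{if }\kappa=\sqrt C,\\ \Theta(\log H)&\text{if }\kappa>\sqrt C.\end{cases}
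$$

*The same holds if rewards are restricted to $\{0,1\}$.*

**Contribution I: Limits of accurate PRMs.** We give an instance on which every PRM below the threshold needs $\Omega(H)$ particles (Theorem 3.1). In particular, the worst-case error with a perfect PRM is $\Theta(\min\{1,H/N\})$. This determines the horizon dependence that Golowich et al. left open.

**Contribution II: A better target.** Score each prefix by the expected value of the next prefix, with the expectation taken under $\pi^\star$ instead of $\pi_{\rm ref}$. This explicit PRM reduces the error to $O(\sqrt H/N)$ on every instance (Theorem 3.2).

**Contribution III: Logarithmically many particles.** An arbitrarily small constant-factor perturbation of that PRM brings the number of particles down to $O(\log H)$, which is optimal (Theorem 3.3 and Proposition 3.4). No mixing or forgetting assumption is needed.

**Remark 1.2** (Scope). These results concern the ideal PRM for standard SMC. If one knows $V^\star$ and may change the sampler, action-level rejection sampling is already exact. The PRM of Contribution III depends on $N$ and comes from a fixed-point theorem; we do not give an efficient way to compute it.

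**Roadmap.** Section 2 fixes notation and Section 3 states the results. Appendix A discusses earlier work, and Appendices B–E contain the proofs.

## 2 Preliminaries

The action set is finite, and we consider only prefixes of positive probability under $\pi_{\rm ref}$. The empty prefix is $\perp$, and $x_h$ is the length-$h$ prefix of $x$. A prefix is *live* if $V^\star(x)>0$, and we assume that $\perp$ is live. For a child $y$ of a live prefix $x$,

$$
\pi^\star(y\mid x)=\pi_{\rm ref}(y\mid x)\,\frac{V^\star(y)}{V^\star(x)}.
$$

All instances have coverage $C>1$. We identify a set of prefixes with the set of its extensions when convenient.

**Algorithm 1 (SMC).** Start from the point mass $\nu_0$ at $\perp$. For $h=0,\dots,H-1$:

1. Draw $N$ independent pairs $X_i\sim\nu_h$ and $Y_i\sim\pi_{\rm ref}(\cdot\mid X_i)$.
2. Let $\nu_{h+1}$ give $Y_i$ mass proportional to $\widehat V(Y_i)/\widehat V(X_i)$.

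Output a draw from $\nu_H$. If all weights vanish at some step, the run *fails* and $\nu_h=0$ from then on.

The output law is $\mu=\mathbb E\,\nu_H$. Treating failure as an extra outcome, its total variation error is

$$
\operatorname{err}_N(\widehat V)=\sum_x\big(\pi^\star(x)-\mu(x)\big)_+ .
$$

Multiplying all scores at one level by a positive constant does not change the algorithm.

## 3 Theoretical Analysis of Process Reward Models

### 3.1 Limits of Accurate PRMs

**Theorem 3.1.** *Let $1\le\kappa<\sqrt C$.*

1. *On every instance, $\operatorname{err}_N(V^\star)\le(C-1)H/N$.*
2. *There is $c=c(C,\kappa)>0$ such that, for each $H\ge2$, some instance has $\operatorname{err}_N(\widehat V)\ge c\min\{1,H/N\}$ for all $N$ and all $\kappa$-accurate $\widehat V$.*
3. *For each $\delta\in(0,1)$ there is $c'=c'(C,\kappa,\delta)>0$ such that, for each $H$, some instance with binary rewards has $\operatorname{err}_N(\widehat V)>\delta$ for all $N\le c'H$ and all $\kappa$-accurate $\widehat V$.*

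The instance in part 2 has two branches of equal target mass. On the *quiet* branch the value is constant. On the *noisy* branch, each action multiplies the value by $C$ with probability $1/C$ and otherwise sends it to zero.

Normalizing the weights penalizes the noisy branch by order $1/N$ per step. Overvaluing that branch gives it more particles and reduces its noise. The penalty disappears only when it is overvalued by a factor $C$ relative to the quiet branch, and a $\kappa$-accurate PRM can supply only a factor $\kappa^2$.

### 3.2 Beyond the Value Function: One Step of Lookahead

For a live prefix of length less than $H$, define

$$
V^\sharp(x)=\mathbb E_{y\sim\pi^\star(\cdot\mid x)}V^\star(y)=\frac{\mathbb E_{y\sim\pi_{\rm ref}(\cdot\mid x)}\big[V^\star(y)^2\big]}{V^\star(x)} .
$$

Set $V^\sharp=V^\star$ on all other prefixes. Then $V^\star\le V^\sharp\le CV^\star$. Dividing the nonterminal scores by $\sqrt C$ therefore makes $V^\sharp$ a $\sqrt C$-accurate PRM.

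**Theorem 3.2.** *On every instance, $\operatorname{err}_N(V^\sharp)\le(2C)^{O(1)}\sqrt H/N$.*

This rate is tight for $V^\sharp$. In the $C=2$ example of Golowich et al. (Proposition C.8), the error of $V^\star$ is $\Omega(\min\{1,\sqrt H/N\})$, and $V^\sharp$ is proportional to $V^\star$ at each level.

### 3.3 Beyond the Value Function: Logarithmically Many Particles

**Theorem 3.3.** *There is a universal constant $c$ with the following property. Let $\varepsilon,\delta\in(0,1)$ and*

$$
N\ge\Big(\frac{2C}{\varepsilon\delta}\Big)^{c}\log(2H).
$$

*Then every instance has a PRM $\widehat V$ with $e^{-\varepsilon}V^\sharp\le\widehat V\le e^{\varepsilon}V^\sharp$ and $\operatorname{err}_N(\widehat V)\le\delta$.*

Under $V^\sharp$, a block of $O(N)$ actions incurs only a small bias. We cancel it by slightly tilting the scores in that block. The tilt is removed one block later, which keeps the PRM close to $V^\sharp$. By then the particles mostly share their ancestry through the tilted block, so removing the tilt does not undo its effect. A fixed-point argument chooses all the tilts together, so that their residual errors do not accumulate.

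**Proposition 3.4.** *Some instance with binary rewards has $\operatorname{err}_N(\widehat V)\ge1-\big(1-(1-1/C)^N\big)^H$ for every $N$ and every PRM.*

*Proof.* Let each action independently be correct with probability $1/C$, and reward only the all-correct sequence. To output that sequence, at least one particle must draw the correct action at every step. ∎

*Proof of Theorem 1.1.* For $\kappa<\sqrt C$, use parts 1 and 3 of Theorem 3.1. For $\kappa=\sqrt C$, use Theorem 3.2. For $\kappa>\sqrt C$, use Theorem 3.3 with $e^\varepsilon\sqrt C\le\kappa$ and divide the nonterminal scores by $\sqrt C$. Proposition 3.4 gives the matching lower bound. ∎

## 4 Discussion

With $o(H)$ particles, moving a PRM toward the value function can take the error of SMC from nearly zero to nearly one. Divergence from $V^\star$ is therefore not a reliable way to rank PRMs, even for sampling error. We have not run experiments, and we do not claim that this mechanism explains the accuracy results of Golowich et al. Three questions remain.

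- Can the PRM of Theorem 3.3 be learned efficiently, for example by comparing target samples with the output of SMC?
- What is the order of $N^\star(H)$ at $\kappa=\sqrt C$? We only place it between $\log H$ and $\sqrt H$.
- Our proofs use multinomial resampling at every step. Is there a similar threshold for systematic or adaptive resampling?

## Appendix A: Comparison with Prior Work

**Guarantees for SMC.** For constant coverage and error, the $\chi^2$ bound of Golowich et al. uses $O(H^2)$ particles. Their outer rejection loop reduces this to $\widetilde O(H)$ for a constant-factor accurate PRM. Zhu and Lu (2026) obtain $O(H)$ under a two-sided ratio bound and Bellman error $O(1/H)$.

Part 1 of Theorem 3.1 is a standard Jensen bound of this kind (see also Huggins and Roy, 2015), included for completeness. Part 2 improves the $\Omega(\sqrt H)$ particle lower bound of Golowich et al. and extends it to all PRMs below the threshold. Their lower bound for myopic filters concerns an adversarial PRM, whereas ours concerns the most favorable one.

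**Optimal twists.** The value function is the classical optimal twist (Guarniero et al., 2017; Zhao et al., 2024). It gives zero variance when the proposal is twisted too. Here the proposal remains $\pi_{\rm ref}$. Whiteley and Lee (2014) instead change the law of the whole particle system.

**Variance-optimal weights.** The closest precedent for $V^\sharp$ is due to Douc et al. (2007). For a fixed proposal, their variance-optimal first-stage weights are square roots of conditional second moments. The analogous PRM here is $\sqrt{V^\star V^\sharp}$, which by Cauchy–Schwarz also minimizes the bound in Proposition C.4 of Golowich et al. It is $C^{1/4}$-accurate after rescaling, so it still needs $\Omega(H)$ particles.

**Borrowed ideas.** Selection of order $1/N$ against variable offspring numbers is Gillespie's (1974) effect in population genetics. Tracking the product of two family weights and using an exponential scale function are also standard there. Skare et al. (2003) adjust importance weights to reduce the bias of a single resampling step.

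## Appendix B: Technical Tools

### B.1 Corrected Weights

Let $\sigma(y\mid x)=w(y)\pi_{\rm ref}(y\mid x)$ be a probability kernel. Consider a step whose weights are proportional to $w(y)u(y)/u(x)$, with $u>0$. For example, a $\kappa$-accurate PRM has this form with $\sigma=\pi^\star$ and $u=\widehat V/V^\star$ on live prefixes.

Define the *corrected weights* to be the probability vectors $p\propto\nu_h/u$ and $p'\propto\nu_{h+1}/u$, set to zero after failure. Condition on a current population that has not failed, and put

$$
\bar u=\sum_xp(x)u(x),\qquad \xi_i=\frac{\bar u\,w(Y_i)}{u(X_i)},\qquad S=\sum_i\xi_i .
$$

Then $\nu_h=pu/\bar u$, and $p'$ gives $Y_i$ mass $\xi_i/S$. For a child $y$ of $x$,

$$
\mathbb E[\xi\,\mathbf 1\{Y=y\}]=p(x)\sigma(y\mid x)=:q(y).
$$

In particular, $\mathbb E\xi=1$.

For a set $F$ with $q(F)>0$, define the size-biased variable $\xi_F>0$ by

$$
\mathbb Ef(\xi_F)=\mathbb E[\xi f(\xi)\mathbf 1\{Y\in F,\ \xi>0\}]/q(F).
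$$

Let $R_k$ be a sum of $k$ independent copies of $\xi$. Below, $\xi_F$, $\xi_G$ and $R_k$ are independent.

**Lemma B.1.** *For disjoint $F,G$ of positive $q$-mass,*

$$
\mathbb Ep'(F)=q(F)\,N\,\mathbb E(\xi_F+R_{N-1})^{-1},\tag{1}
$$

$$
\mathbb E[p'(F)p'(G)]=q(F)q(G)\,N(N-1)\,\mathbb E(\xi_F+\xi_G+R_{N-2})^{-2}\qquad(N\ge2).\tag{2}
$$

*If $G=F^c$, $a=q(F)$ and $b=q(G)$, then*

$$
\mathbb Ep'(F)=a\,\mathbb P(S>0)+Nab\,\mathbb E\Big[\frac1{\xi_F+R_{N-1}}-\frac1{\xi_G+R_{N-1}}\Big].\tag{3}
$$

*Proof.* Expand the left sides of (1) and (2) as sums over particles, and use exchangeability and the definition of size-biasing. The diagonal terms in (2) vanish because $F$ and $G$ are disjoint. For (3), apply (1) to $p'(F)-a\mathbf 1\{S>0\}=b\,p'(F)-a\,p'(G)$. ∎

If $\xi\le L$ and $N\ge4$, Hoeffding's inequality gives

$$
\mathbb P(R_k<N/4)\le e^{-N/(4L^2)}\qquad(N-2\le k\le N).\tag{4}
$$

### B.2 Balanced Steps

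Let $s(x)=\sum_y\pi_{\rm ref}(y\mid x)w(y)^2$. For the set of children of $x$, a direct computation gives $\mathbb E\xi_{\{x\}}=\bar u\,s(x)/u(x)$. Call a step *balanced* if $u=s$ on the parents. In a balanced step,

$$
\mathbb E\xi_F=\bar u\quad\text{for every set $F$ of parents}.\tag{5}
$$

This identity removes the penalty on noisy branches.

**Lemma B.2.** *Suppose $w\le B$, where $B\ge2$. There is $K\le B^{O(1)}$ such that every balanced step with $N\ge K$ satisfies the following, with $\eta=e^{-N/K}$. Here $F$ and $G$ are sets of parents.*

*(a) If $y$ is a child of $x\notin G$, each of the ratios*

$$
\frac{\mathbb Ep'(y)}{p(x)}\qquad\text{and}\qquad\frac{\mathbb E[p'(y)p'(G)]}{p(x)p(G)},
$$

*when defined, lies between $(1-K/N)\sigma(y\mid x)$ and $(1+K/N)\sigma(y\mid x)+\eta\,\pi_{\rm ref}(y\mid x)$.*

*(b) With $a=p(F)$, we have $|\mathbb Ep'(F)-a|\le KN^{-2}a(1-a)+\eta a$.*

*(c) If $F$ and $G$ are disjoint, then $\mathbb E[p'(F)p'(G)]\le(1-\frac1{2N})\,p(F)p(G)$.*

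*Proof.* Implicit constants are at most $B^{O(1)}$, and sets of zero $q$-mass are trivial. We have $1\le s,\bar u\le B$, so $\xi\le B^2$ and $\nu_h\le Bp$. By (5), $\operatorname{Var}\xi=\bar u-1$. Since $q(F)\,\mathbb E\xi_F^{-1}\le\mathbb P(Y\in F)$, we also have

$$
\mathbb E\xi_F^{-1}\le B,\qquad q(y)/\xi_{\{y\}}\le B\,p(x)\pi_{\rm ref}(y\mid x).\tag{6}
$$

Write $R$ for the relevant $R_k$, and let $\mathcal E=\{R\ge N/4\}$. By (4), $\mathbb P(\mathcal E^c)\le\eta_0:=e^{-N/(4B^4)}$. Take $K$ large enough that $N^2B^2\eta_0\le\eta$ for all $N\ge K$. For $z\ge-7/8$,

$$
(1+z)^{-1}\le1-z+8z^2,\qquad(1+z)^{-2}\le1-2z+3z^2+88|z|^3.\tag{7}
$$

Both right sides are positive for all real $z$. After applying (7) on $\mathcal E$, we may therefore drop the indicator of $\mathcal E$.

(a) The lower bounds follow from Jensen's inequality in (1) and (2). For the upper bounds, on $\mathcal E$ we discard the size-biased variables and apply (7) with $z=R/\mathbb ER-1$. This contributes $(1+O(1/N))\sigma(y\mid x)$.

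On $\mathcal E^c$, bound the two integrands by $1/\xi_{\{y\}}$ and $1/(\xi_{\{y\}}\xi_G)$. By (6), this contributes at most $N^2B^2\eta_0\,\pi_{\rm ref}(y\mid x)$.

(b) Use (3) and $\mathbb P(S=0)\le\eta_0$. On $\mathcal E$, expand

$$
\frac1{t+R}=\frac1R-\frac t{R^2}+\frac{t^2}{R^2(t+R)}.
$$

By (5), the first two terms have the same expectation for $t=\xi_F$ and $t=\xi_{F^c}$. The third is $O(N^{-3})$. By (6), the event $\mathcal E^c$ contributes at most $B\eta_0$ to the expectation in (3).

(c) Let $W=\xi_F+\xi_G+R_{N-2}$ and $z=W/\mathbb EW-1$. Then $\mathbb EW=N+2(\bar u-1)\in[N,2N]$, so $z\ge-7/8$ on $\mathcal E$. As $W$ is a sum of bounded independent variables,

$$
\mathbb Ez^2\le\frac{\bar u-1}N+O(N^{-2}),\qquad\mathbb E|z|^3=O(N^{-3/2}).
$$

Also,

$$
\frac{N(N-1)}{(\mathbb EW)^2}=1-\frac{1+4(\bar u-1)}N+O(N^{-2}).
$$

Apply (7) on $\mathcal E$, and use $W^{-2}\le1/(\xi_F\xi_G)$ with (6) on $\mathcal E^c$. This gives

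$$
N(N-1)\,\mathbb EW^{-2}\le1-\frac{\bar u}N+O(N^{-3/2})\le1-\frac1{2N},
$$

and (2) completes the proof. ∎

## Appendix C: Proof of Theorem 3.1

For part 1, take $u=1$ and $\sigma=\pi^\star$, so that $\xi\le C$. Jensen's inequality in (1) gives $\mathbb Ep'(y)\ge q(y)N/(N+C-1)$. Hence $\mu\ge(1+(C-1)/N)^{-H}\pi^\star$, which proves the claim.

### C.1 Useful Lemmas

In the hard instances, every live nonterminal prefix has one of three types.

- A *fork* has two equally likely children, labeled $0$ and $1$, both with $w=1$.
- A *quiet* prefix has a single child, with $w=1$.
- A *noisy* prefix has one live child, drawn with probability $1/C$, with $w=C$.

Fix a $\kappa$-accurate PRM, and take $\sigma=\pi^\star$ and $u=\widehat V/V^\star$. Every nonzero value of $\xi$ lies in $[1/C,C^2]$. At level $H$, the corrected weights equal $\nu_H$.

**Lemma C.1** (Drift). *Suppose all live prefixes at some level are forks. Suppose that for the next $T$ steps, live descendants of label $0$ are quiet and those of label $1$ are noisy. If $N\ge8C^2$, then from any population at the fork, the corrected weight of label $1$ after these steps has expectation at most*

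$$
\frac12-c_0\min\{1,T/N\},\qquad c_0=\frac{C/\kappa^2-1}{128\,C^6}.
$$

*Proof.* Let $F$ and $G$ be the descendants of labels $0$ and $1$, with weights $a$ and $b$. During the $T$ steps,

$$
\xi_G-\xi_F\ge\bar u\,(C/\kappa-\kappa)\ge C/\kappa^2-1=:\Delta>0.
$$

Jensen's inequality gives $\mathbb E(C^2+R_{N-1})^{-2}\ge(C^2N)^{-2}$. Thus (3) gives

$$
\mathbb Eb'\le b-\frac{\Delta}{C^4N}\,ab.
$$

Jensen's inequality in (2) gives

$$
\mathbb E[a'b']\ge ab\,\frac{N(N-1)}{(N-2+2C^2)^2}\ge\Big(1-\frac{4C^2}N\Big)ab.
$$

Immediately after the fork, $\mathbb Eb=1/2$ by symmetry. The same use of (2) shows that $\mathbb E[ab]\ge1/8$ at that time. The sum of $\mathbb E[ab]$ over the next $T$ steps is therefore at least $\frac1{16}\min\{T,N/(8C^2)\}$. Summing the drift proves the claim. ∎

**Lemma C.2** (Fixation). *There are $\lambda,c_1,N_0>0$, depending only on $C$, with the following property. Put $g(t)=1-e^{-\lambda t}$. At any step with $N\ge N_0$, the corrected weights $a,b$ of a set of parents and its complement satisfy*

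$$
\mathbb Eg(b')\le g(b),\qquad\mathbb E[g(a')g(b')]\le(1-c_1/N)\,g(a)g(b).
$$

*Proof.* The case $ab=0$ is immediate. Otherwise $ab\ge1/(2C^3N)$, because every live particle has corrected weight at least $1/(C^3N)$.

Let $F$ be the set and $d=(a'-a)\mathbf 1\{S>0\}$. On $\{S>0\}$ we have $d=U/S$, where

$$
U=\sum_i\xi_i\big(\mathbf 1\{X_i\in F\}-a\big).
$$

The summands are independent, centered and bounded by $C^2$. Each has variance $ab(b\,\mathbb E\xi_F+a\,\mathbb E\xi_{F^c})\in[ab/C,\,C^2ab]$. Since $Nab$ is bounded below, $\mathbb EU^4=O((Nab)^2)$. It follows that

$$
|\mathbb Ed|=O(ab/N),\qquad\mathbb Ed^2\ge\frac{ab}{C^5N},\qquad\mathbb E|d|^3=O(ab\,N^{-3/2}),
$$

with constants depending only on $C$. The first estimate uses (3) and (4). The second uses $S\le C^2N$. The third splits on $\{S\ge N/4\}$ and uses (4).

Taylor's theorem now gives

$$
\mathbb Eg(a+d)-g(a)\le\lambda e^{-\lambda a}\Big(\mathbb Ed-\frac\lambda2\mathbb Ed^2\Big)+\frac{\lambda^3}6\mathbb E|d|^3.
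$$

Choose $\lambda$ large, and then $N_0$ large. The right side is then at most $-c\,ab/N$ for some $c=c(C)>0$. The same bound holds for $\mathbb Eg(b-d)-g(b)$.

The second claim follows from

$$
g(t)g(1-t)=g(t)+g(1-t)-g(1)\le\lambda^2t(1-t).
$$

On failure, replacing $(a+d,b-d)$ by $(a',b')=(0,0)$ only decreases the expectations. ∎

### C.2 Proof of Part 2

Let the first action be a fair bit. After $0$, the base model continues deterministically and receives reward $C^{-(H-1)}$. After $1$, each later action is independently correct with probability $1/C$, and the reward indicates that all are correct. Both branches have target mass $1/2$.

For $N\ge8C^2$, apply Lemma C.1 with $T=H-1$. For smaller $N$, all particles may choose $1$ and then draw an incorrect action. The run therefore fails with probability at least $((1-1/C)/2)^{8C^2}$. ∎

### C.3 Proof of Part 3

Concatenate $M$ stages, each consisting of a fork followed by $2T$ steps. Label $0$ is followed by $T$ quiet steps and then $T$ noisy steps. Label $1$ is followed by the same steps in the opposite order. Take $T=\lfloor(H-M)/(2M)\rfloor$ and pad the end with quiet steps. The reward indicates that every noisy step drew its correct action. Under $\pi^\star$, the $M$ labels are independent fair bits.

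Choose $M$ so that $2e^{-2c_0^2M/9}<(1-\delta)/2$. By taking $c'$ small, we can make $T/N$ as large as we wish for all $1\le N\le c'H$. Enlarge $N_0$ so that $N_0\ge8C^2$.

Suppose first that $N<N_0$. A successful run must carry one of the two labels of the first stage through $T$ noisy steps. This has probability at most $2(1-(1-1/C)^{N_0})^T$, which is below $1-\delta$ for large $T$.

Now let $N\ge N_0$. Let $a_j,b_j$ be the corrected weights of the two labels of stage $j$, taken $T$ steps after its fork. Lemma C.1 and the Azuma–Hoeffding inequality give

$$
\mathbb P\Big(\sum_jb_j>\big(\tfrac12-\tfrac{2c_0}3\big)M\Big)\le e^{-2c_0^2M/9}.
$$

Let $I_j$ indicate that the run succeeds and its output has $j$th label $1$. Then $I_j\le b_j+I_ja_j$.

We have $g(1)t\le g(t)\le\lambda t$ on $[0,1]$. The first inequality of Lemma C.2 therefore bounds the conditional expectation of $I_j$, given the history up to the time of $b_j$, by $\lambda b_j/g(1)$. The second inequality then gives

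$$
\mathbb E[I_ja_j]\le\lambda\,g(1)^{-3}e^{-c_1T/N}.
$$

Consider the event that more than $(\frac12-\frac{c_0}3)M$ labels equal $1$. By Markov's inequality for $\sum_jI_ja_j$, its $\mu$-probability is at most $e^{-2c_0^2M/9}+O(e^{-c_1T/N})$. Its $\pi^\star$-probability is at least $1-e^{-2c_0^2M/9}$. The difference exceeds $\delta$ once $T/N$ is large enough. ∎

## Appendix D: Proof of Theorem 3.2

Take $\sigma=\pi^\star$ and $B=2C$. Since $V^\sharp=V^\star s$ on live nonterminal prefixes, every step is balanced. Implicit constants are at most $(2C)^{O(1)}$, so we may assume $N\ge2K$.

Let $m(x)$ be the expected corrected weight of $x$, so that $m=\mu$ at level $H$. For a live child $y$ of $x$, define

$$
\varrho(y)=\frac{m(y)}{m(x)\pi^\star(y\mid x)},\qquad\tilde\varrho(y)=\min\{\varrho(y),\,1+2K/N\}.
$$

By Lemma B.2(a), $\varrho\ge1-K/N$, and truncation lowers the conditional mean under $\pi^\star(\cdot\mid x)$ by at most $\eta=O(N^{-2})$. By Lemma B.2(b), that conditional mean is $1+O(N^{-2})$.

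Thus $\log\tilde\varrho$ is $O(1/N)$ and has conditional mean $O(N^{-2})$. Orthogonality of martingale differences gives

$$
\operatorname{err}_N(V^\sharp)=\mathbb E_{\pi^\star}\Big(1-\prod_h\varrho(x_h)\Big)_+\le\mathbb E_{\pi^\star}\Big|\sum_h\log\tilde\varrho(x_h)\Big|=O\Big(\frac{\sqrt H}N+\frac H{N^2}\Big).
$$

The error is at most one, so the first term suffices. ∎

## Appendix E: Proof of Theorem 3.3

### E.1 Construction

Take $K$ and $\eta$ from Lemma B.2 with $B=2C$, and set

$$
\gamma=\frac\varepsilon{10},\qquad\alpha=\frac{\min\{\gamma,\delta\}}{20},\qquad\Lambda=\Big\lceil2\log\frac8\alpha\Big\rceil,\qquad\ell=\Lambda N.
$$

By the hypothesis on $N$, we may assume $N\ge(K\Lambda/\alpha)^{c''}\log(2H)$ for any fixed universal $c''$. In particular, $4K/N\le\alpha/4$ and $H\eta\le\alpha/4$.

Divide the horizon at times $0=t_0<\dots<t_n=H$, with $t_1\le\ell$ and all later blocks of length $\ell$. A *tilt* is a family $\beta=(\beta_1,\dots,\beta_{n-1})$, where $\beta_k$ is a function of live prefixes of length $t_k$ satisfying

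$$
|\beta_k-1|\le\gamma,\qquad\mathbb E_{\pi^\star}[\beta_k(x_{t_k})\mid x_{t_{k-1}}]=1.
$$

Tilts form a nonempty compact convex subset of a finite-dimensional space. Put $\beta_0=\beta_n=1$.

A tilt defines the distribution $\sigma=\pi^\star\prod_k\beta_k$. Its conditional law on block $k$ is $\beta_k$ times that of $\pi^\star$. For $t_{k-1}\le h\le t_k$, let

$$
D_k(x_h)=\mathbb E_{\pi^\star}[\beta_k\mid x_h]\in[1-\gamma,1+\gamma].
$$

Within block $k$, the one-step kernel of $\sigma$ has

$$
w(y)=\frac{V^\star(y)D_k(y)}{V^\star(x)D_k(x)}\le2C.
$$

Define $s$ from this $w$, with $s=1$ at level $H$. On live prefixes, define

$$
\widehat V_\beta(x_h)=V^\star(x_h)\,\beta_{k-1}(x_{t_{k-1}})\,D_k(x_h)\,s(x_h)\qquad(t_{k-1}\le h<t_k).
$$

Set $\widehat V_\beta=V^\star$ at level $H$ and on prefixes that are not live. On live prefixes,

$$
e^{-\varepsilon}\le\frac{(1-\gamma)^4}{(1+\gamma)^2}\le\frac{\widehat V_\beta}{V^\sharp}\le\frac{(1+\gamma)^4}{(1-\gamma)^2}\le e^{\varepsilon}.
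$$

So every tilt gives an admissible PRM. It remains to choose one with small error.

Run SMC with $\widehat V_\beta$, and let $p_h\propto\nu_h/s$. The incremental weight is $w(y)s(y)/s(x)$, except that the last step of block $k$ has an extra factor $1/\beta_{k-1}$. Hence $p$ evolves through block $k$ by balanced steps to a vector $p^-_{t_k}$, followed by a *reset*

$$
p_{t_k}\propto p^-_{t_k}/\beta_{k-1}.
$$

Any two values of the reset factor have ratio at most $2$. This has two consequences.

- **(R1)** Let a set and its complement have weights $a,b$ before a reset. The reset changes $a$ by at most $ab$ and multiplies $ab$ by at most $4$.
- **(R2)** Let $b$ be the $p^-_{t_k}$-weight of prefixes that do not extend $x_{t_{k-1}}$. Then $|p_{t_k}(x)-p^-_{t_k}(x)|\le p^-_{t_k}(x)\,b$, because the reset factor is constant on extensions of $x_{t_{k-1}}$.

For a live prefix $x$ of length $t_k$, let $m(x)=\mathbb Ep_{t_k}(x)>0$. Let $\mu(x)$ be the probability that the output extends $x$.

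### E.2 Estimates Valid for Every Tilt

The first lemma shows that the rest of the run barely changes the expected weight of a prefix.

**Lemma E.1.** *For every live $x$ of length $t_k$, we have $|\mu(x)-m(x)|\le\alpha\,m(x)$.*

*Proof.* For $k=0$, the claim follows because the failure probability is at most $H\eta$, by Lemma B.2(b).

For $k\ge1$, condition on $p_{t_k}$ and put $a_0=p_{t_k}(x)$. Follow the weight $a$ of extensions of $x$ and the weight $b$ of all other prefixes. Initially $ab\le a_0$.

By Lemma B.2(c) and (R1), each later block, including its reset, multiplies $\mathbb E[ab]$ by at most $4e^{-\Lambda/2}\le1/2$. The sum of $\mathbb E[ab]$ over all later balanced steps is therefore at most $4Na_0$. Its sum over the moments just before resets is at most $2e^{-\Lambda/2}a_0$.

Suppose inductively that $\mathbb Ea\le2a_0$ at all earlier times. By Lemma B.2(b) and (R1),

$$
|\mathbb Ea-a_0|\le\Big(\frac{4K}N+2e^{-\Lambda/2}+2H\eta\Big)a_0\le\alpha a_0.
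$$

This maintains the induction up to time $H$. Averaging over $p_{t_k}$ completes the proof. ∎

The second lemma shows that SMC reproduces each block of $\sigma$ up to a small relative error, apart from a remainder small enough to sum over all blocks. Write $\mu(x\mid v)=\mu(x)/\mu(v)$.

**Lemma E.2.** *Let $v$ be live and of length $t_{k-1}$. Summing over its live extensions $x$ of length $t_k$,*

$$
\sum_x\Big(|\mu(x\mid v)-\sigma(x\mid v)|-5\alpha\,\sigma(x\mid v)\Big)_+\le\frac\alpha H.
$$

*Proof.* For a live extension $x$ of $v$ of length $h\le t_k$, define the deterministic quantities

$$
\varphi(x)=\frac{\mathbb Ep_h(x)}{m(v)\sigma(x\mid v)},\qquad\psi(x)=\frac{\mathbb E[p_h(x)\,b_h]}{m(v)\sigma(x\mid v)},
$$

where $b_h$ is the weight of prefixes not extending $v$. At $h=t_k$, use the weights before the reset. We have $\varphi(v)=1$ and $0\le\psi\le\varphi$. If $\psi(v)=0$, as happens when $k=1$, then $\psi\equiv0$ and the estimates for $\psi$ below are unnecessary.

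*Step 1: typical blocks.* Draw a path from $\sigma(\cdot\mid v)$. Along a step $x\to y$, consider the ratios $\varphi(y)/\varphi(x)$ and $\psi(y)/\psi(x)$. Both are at least $1-K/N$ by Lemma B.2(a). Truncate both above at $1+2K/N$.

Since $\sqrt\eta\le K/N$, the same lemma shows that truncation has no effect when $\sigma(y\mid x)\ge\sqrt\eta\,\pi_{\rm ref}(y\mid x)$. The path violates this condition somewhere with probability at most $\ell\sqrt\eta$.

The logarithms of the truncated ratios have absolute value at most $2K/N$. For $\varphi$, their conditional means are $O(K^2/N^2)$, exactly as in Appendix D. These sum to at most $\alpha/4$ in absolute value. For $\psi$, their conditional means are at most $-1/(2N)$, by Lemma B.2(c) and Jensen's inequality. These sum to at most $-\Lambda/2$.

Apply the Azuma–Hoeffding inequality to both sums, with deviation $\alpha/4$. At the end of the block,

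$$
|\varphi(x)-1|\le\alpha,\qquad\psi(x)\le e^{-\Lambda/2+\alpha/4}\le\alpha\tag{8}
$$

outside a set $\mathcal B$ with

$$
\sigma(\mathcal B\mid v)\le\zeta:=\ell\sqrt\eta+4\exp\Big(-\frac{\alpha^2N}{128K^2\Lambda}\Big).
$$

*Step 2: atypical blocks.* Iterating the upper bound in Lemma B.2(a) gives

$$
\varphi(x)\sigma(x\mid v)\le e^{2K\Lambda}\sigma'(x\mid v),
$$

where $\sigma'$ has one-step kernel proportional to $(1+K/N)\sigma+\eta\,\pi_{\rm ref}$. This kernel is within total variation $\eta$ of $\sigma$ at each live prefix. Hence $\sigma'(\mathcal B\mid v)\le\zeta+\ell\eta$. Our lower bound on $N$ then gives

$$
\sum_{x\in\mathcal B}(1+3\varphi(x))\,\sigma(x\mid v)\le4e^{2K\Lambda}(\zeta+\ell\eta)\le\frac\alpha H.\tag{9}
$$

*Step 3: the output law.* By (R2),

$$
\Big|\frac{m(x)}{m(v)\sigma(x\mid v)}-\varphi(x)\Big|\le\psi(x).
$$

Apply Lemma E.1 to both $x$ and $v$. Outside $\mathcal B$, (8) gives $|\mu(x\mid v)/\sigma(x\mid v)-1|\le5\alpha$. On $\mathcal B$, the bound $\psi\le\varphi$ gives $\mu(x\mid v)\le3\varphi(x)\sigma(x\mid v)$. The lemma now follows from (9). ∎

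### E.3 Choosing the Tilt

We define a map $\Phi$ on tilts. For $k<n$ and a live $x$ of length $t_k$, write $v=x_{t_{k-1}}$ and put

$$
d(x)=\beta_k(x)-\frac{\mu(x\mid v)}{\pi^\star(x\mid v)}=\frac{\sigma(x\mid v)-\mu(x\mid v)}{\pi^\star(x\mid v)}.
$$

Let $\tilde d$ be $d$ clipped to $[-\gamma/2,\gamma/2]$, and set

$$
\Phi(\beta)_k(x)=1+\tilde d(x)-\mathbb E_{\pi^\star}[\tilde d\mid v].
$$

The output is supported on live sequences, so $\mathbb E_{\pi^\star}[d\mid v]=0$. Since $5\alpha(1+\gamma)\le\gamma/2$, Lemma E.2 gives

$$
\big|\mathbb E_{\pi^\star}[\tilde d\mid v]\big|\le\mathbb E_{\pi^\star}\big[|d-\tilde d|\,\big|\,v\big]\le\frac\alpha H\le\frac\gamma2.\tag{10}
$$

Thus $\Phi$ maps tilts to tilts.

The map $\Phi$ is also continuous. The particle system has finitely many trajectories, and $\widehat V_\beta$ is continuous in $\beta$ and positive on the fixed set of live prefixes. So $\mu$ is continuous in $\beta$, and $\mu(v)>0$ by Lemma E.1.

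By Brouwer's theorem, $\Phi$ has a fixed point $\beta$. At this point,

$$
\frac{\mu(x\mid v)}{\pi^\star(x\mid v)}-1=\tilde d(x)-d(x)-\mathbb E_{\pi^\star}[\tilde d\mid v].
$$

By (10), for every block $k<n$ and every live $v$, the conditional output law is within total variation $\alpha/H$ of the target. In the last block $\sigma(\cdot\mid v)=\pi^\star(\cdot\mid v)$, so Lemma E.2 bounds the distance by $\frac52\alpha+\alpha/H$.

Couple the output, conditioned on success, with $\pi^\star$ one block at a time. Adding the failure probability gives

$$
\operatorname{err}_N(\widehat V_\beta)\le\frac{n\alpha}H+\frac52\alpha+H\eta\le4\alpha\le\delta.\qquad∎
$$
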